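# Minimax, Maximin, and Saddle Values of Concave-Convex Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous concave-convex function on a product $X_0\times Y_0$ of compact convex sets, with values in a finite-dimensional space ordered by a closed, pointed, convex cone with interior points. Assuming only, in addition, that $f(\cdot,y)$ has finite directional derivatives, we prove that every
$$\alpha\in\operatorname{Max}\bigcup_{x\in X_0}\operatorname{Min}_p f(x,Y_0)$$
is a weak saddle value of $f$, where $\operatorname{Min}_p$ denotes the properly minimal points. Consequently, $\beta\le\alpha$ for some
$$\beta\in\operatorname{Min}\bigcup_{y\in Y_0}\operatorname{Max}_w f(X_0,y).$$
In matrix games with two criteria, every Pareto maximin or minimax payoff is the payoff of an equilibrium in which both replies are Pareto optimal. When both inner extrema are weak and the dimension is at least two, we determine all possible pairs of maximin and minimax sets. They are exactly the pairs $(\operatorname{Max}A,\operatorname{Min}B)$ with $A,B$ compact and $b\le a$ for some $a\in A$, $b\in B$.

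**Key Words.** Minimax theorems, vector-valued optimization, proper efficiency, cone saddle points, games with vector payoffs.

## 1. Introduction

For a continuous real concave-convex function on a product of compact convex sets, the maximin, the minimax, and the saddle value are the same number. When the values are ordered by a cone $C$, these three numbers become three sets. The usual substitutes for the minimax equality are the inclusions
$$\operatorname{Max}\bigcup_{x\in X_0}\operatorname{Min}_w f(x,Y_0)\subset\operatorname{Min}\bigcup_{y\in Y_0}\operatorname{Max}_w f(X_0,y)+C,\tag{1}$$
$$\operatorname{Min}\bigcup_{y\in Y_0}\operatorname{Max}_w f(X_0,y)\subset\operatorname{Max}\bigcup_{x\in X_0}\operatorname{Min}_w f(x,Y_0)-C.\tag{2}$$
They were proved by Nieuwenhuis (Ref. 1) for $f(x,y)=x+y$, by Tanaka (Ref. 2) for separated functions, and by Shi and Ling (Ref. 3) for uniformly same-order functions.

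Ferro (Ref. 4) obtained an inclusion of type (1) when $f(x,\cdot)$ is $C$-convex and $-f(\cdot,y)$ is properly quasi $C$-convex, under the hypothesis
$$\text{(H)}\qquad \operatorname{Max}\bigcup_{s\in X_0}\operatorname{Min}_w f(s,Y_0)\subset\operatorname{Min}_w f(x,Y_0)+C,\quad\text{for every }x\in X_0 .$$
He showed by an example that (H) cannot be omitted, and asked about concave-convex functions, which his example does not cover. The later inclusions for this class that we know of (see Refs. 5 and 6) retain a hypothesis of type (H). Without one, it is known that saddle points exist, so that *some* minimax value lies below *some* maximin value (Refs. 1, 2, and 7).

A related question concerns Shapley's matrix games with vector payoffs (Ref. 8). Corley (Ref. 9, Section 4) left open how their minimax and maximin points are related to their equilibria. Hamel and Löhne (Ref. 10) recall this difficulty; see also Ref. 11. The closest statement known to us is Theorem 4.1 of Ref. 12. It places each minimax payoff on a hyperplane determined by the value of a weighted game, but does not provide an equilibrium with that payoff.

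We answer both questions for finite-dimensional payoff spaces. After the preliminaries of Section 2, we prove in Section 3 a minimax theorem without (H): if $f(\cdot,y)$ has finite directional derivatives, every maximin value attained at a *properly* efficient reply is a weak saddle value. In matrix games, all Pareto optimal replies are proper. For matrix games with two criteria, we obtain a saddle point in the full Pareto sense.

In Section 4, we show that, with weakly efficient replies and at least two criteria, the existence of one minimax value below one maximin value is the *only* general relation between the two sets. This is so even for biaffine functions on finite-dimensional sets. Section 5 contains examples showing that the restrictions in Section 3 are needed.

## 2. Notation and Preliminary Results

Throughout, $V$ is a real vector space of finite dimension $n$, and $C\subset V$ is a closed, pointed, convex cone with $\operatorname{int}C\ne\emptyset$. We write $v\le v'$ if $v'-v\in C$. For $b\in B\subset V$, we write $b\in\operatorname{Min}B$ if $B\cap(b-C)=\{b\}$, and $b\in\operatorname{Min}_wB$ if $B\cap(b-\operatorname{int}C)=\emptyset$.

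Fix $e\in\operatorname{int}C$ and a linear functional $\lambda_0$, positive on $C\setminus\{0\}$, with $\lambda_0(e)=1$. We use the standard scalarizations (Refs. 13 and 14)
$$\tau(v)=\min\{s\in\mathbb R: v\le se\},\qquad \sigma_\varepsilon=\tau+\varepsilon\lambda_0\quad(\varepsilon>0),$$
and the norm $\|v\|=\max\{\tau(v),\tau(-v)\}$. Both $\tau$ and $\sigma_\varepsilon$ are sublinear and nondecreasing, and $\sigma_\varepsilon<0$ on $-C\setminus\{0\}$. Moreover,
$$\{\tau\le0\}=-C,\quad \{\tau<0\}=-\operatorname{int}C,\quad \tau(v+se)=\tau(v)+s,\quad |\lambda_0(v)|\le\|v\|.$$

A point $b\in B$ is *properly minimal*, written $b\in\operatorname{Min}_pB$, if there exists $K>0$ such that
$$\|v-b\|\le K\tau(v-b),\quad\text{for every }v\in B .$$
For $C=\mathbb R^n_+$, this is Geoffrion's condition of bounded trade-offs (Ref. 15); for general cones, compare Ref. 16. We have $\operatorname{Min}_pB\subset\operatorname{Min}B\subset\operatorname{Min}_wB$. Maximal points of each kind are defined by changing signs.

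The following facts are standard.

**Lemma 2.1.** Let $b\in B\subset V$.

(a) If $b\in\operatorname{Min}_pB$, there exists $\varepsilon>0$ such that $\sigma_\varepsilon(v-b)\ge\varepsilon\|v-b\|$ for every $v\in B$.

(b) If, for some $\varepsilon>0$, $\sigma_\varepsilon(v-b)\ge0$ for every $v\in B$, then $b\in\operatorname{Min}_pB$. This applies whenever $b$ minimizes a function $\sigma_\varepsilon(\cdot-w)$ on $B$.

(c) If $B$ is a polytope, then $\operatorname{Min}B=\operatorname{Min}_pB$.

(d) If $B$ is compact, then $B\subset\operatorname{Min}B+C$ and $\operatorname{Min}B\subset\operatorname{cl}\operatorname{Min}_pB$.

*Proof.* For (a), take $\varepsilon=1/(2K)$.

If a closed cone $T$ meets $-C$ only at $0$, compactness of the unit sphere gives $K$ with $\|v\|\le K\tau(v)$ on $T$. The choice $T=\{\sigma_\varepsilon\ge0\}$ proves the first assertion of (b), and subadditivity gives the second. For (c), take as $T$ the cone generated by $B-b$.

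The first part of (d) is Lemma 2.1(b) of Ref. 4. For the second, let $b\in\operatorname{Min}B$, and let $b_\varepsilon$ minimize $\sigma_\varepsilon(\cdot-b)$ on $B$. Every cluster point $b'$ of $b_\varepsilon$, as $\varepsilon\to0$, satisfies $\tau(b'-b)\le0$, and so equals $b$. □

We also need Fan's inequality (Ref. 17).

**Lemma 2.2.** Let $K$ be a nonempty compact convex set in a Hausdorff topological vector space. Let $G:K\times K\to\mathbb R$ be continuous, and convex in its second variable. Then there exists $y\in K$ such that $G(y,y)\le G(y,z)$ for every $z\in K$.

Applied on a product of two such sets, Lemma 2.2 gives a Nash equilibrium for two players whose costs are continuous and convex in their own variables. In particular, it gives the scalar minimax theorem.

From now on, $X_0,Y_0$ are nonempty compact convex sets in Hausdorff topological vector spaces. A function $\phi$ is *$C$-convex* if
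$$\phi(ty+(1-t)y')\le t\phi(y)+(1-t)\phi(y'),\quad\text{for all }y,y'\text{ and }t\in[0,1],$$
and *$C$-concave* if $-\phi$ is $C$-convex. We call $f:X_0\times Y_0\to V$ *concave-convex* if it is continuous, $C$-concave in $x$, and $C$-convex in $y$. We call it a *matrix game* if $X_0,Y_0$ are polytopes and $f$ is biaffine; the vertices then serve as pure strategies.

We put
$$\Gamma=\bigcup_{x\in X_0}\operatorname{Min}f(x,Y_0),\qquad \Phi=\bigcup_{y\in Y_0}\operatorname{Max}f(X_0,y),$$
$$S=\{f(x,y): f(x,y)\in\operatorname{Min}f(x,Y_0)\cap\operatorname{Max}f(X_0,y)\}.$$
The sets $\Gamma_w,\Phi_w,S_w$ and $\Gamma_p,\Phi_p,S_p$ are defined in the same way with weak and proper extrema. The elements of $S$, $S_w$, $S_p$ are the *Pareto*, *weak*, and *proper saddle values*. We write $\Gamma(f)$, and so on, when the function must be specified.

For continuous $f$, the set of pairs $(x,y)$ with $\tau(f(x,z)-f(x,y))\ge0$ for all $z\in Y_0$ is closed. Hence $\Gamma_w$ is compact, and likewise $\Phi_w$. If $f$ is concave-convex, then $\lambda_0\circ f$ has a saddle point. Lemma 2.1(d) therefore gives the known relation
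$$\emptyset\ne S_w\subset(\operatorname{Max}\Gamma_w-C)\cap(\operatorname{Min}\Phi_w+C).\tag{3}$$

## 3. Minimax Theorem

In place of (H), we use the following regularity condition:

(D) for all $x_0,x\in X_0$ and $y\in Y_0$, the quotient $[f(x_0+t(x-x_0),y)-f(x_0,y)]/t$ has a limit in $V$ as $t\downarrow0$.

For concave-convex $f$, the quotient is monotone in $t$, so (D) only requires it to be bounded. Thus (D) holds if each $f(\cdot,y)$ is Lipschitz on segments, and in particular if it is affine. The same condition in the variable $y$ is denoted by (D′).

**Theorem 3.1.** Let $f$ be concave-convex and satisfy (D). Then
$$\operatorname{Max}_w\Gamma_p\subset S_w\subset\operatorname{Min}\Phi_w+C,\qquad \operatorname{Max}_p\Gamma_p\subset S_p .$$
If $f$ is concave-convex and satisfies (D′), then
$$\operatorname{Min}_w\Phi_p\subset S_w\subset\operatorname{Max}\Gamma_w-C,\qquad \operatorname{Min}_p\Phi_p\subset S_p .$$

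If the maximizer can improve against a fixed reply, that reply may cease to be efficient as soon as he moves. The next lemma overcomes this difficulty. In its proof, a new proper reply is chosen by a fixed-point argument so as to preserve the improvement to first order.

**Lemma 3.1.** Let $f$ be concave-convex and satisfy (D), and let $\alpha\in\operatorname{Min}_pf(x_0,Y_0)$. Let $Q\subset V$ be open and convex, with $Q+C\subset Q$ and $tQ\subset Q$ for $t>0$. If $\Gamma_p\cap(\alpha+Q)=\emptyset$, there exists $y_0\in Y_0$ such that
$$f(x_0,y_0)=\alpha,\qquad f(X_0,y_0)\cap(\alpha+Q)=\emptyset .$$

*Proof.* We may suppose that $\alpha=0$. The set $F=\{y\in Y_0:f(x_0,y)=0\}$ is nonempty and compact. By Lemma 2.1(a), there exists $\varepsilon>0$ such that $\sigma=\sigma_\varepsilon$ satisfies
$$\sigma(f(x_0,y))\ge\varepsilon\|f(x_0,y)\|,\quad\text{for every }y\in Y_0.\tag{4}$$
Suppose that $f(X_0,y)$ meets $Q$ for every $y\in F$. We shall construct a point of $\Gamma_p\cap Q$.

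*Step 1: directions of improvement.* By compactness, there exist $x_1,\dots,x_m\in X_0$ such that, for each $y\in F$, some $f(x_i,y)$ lies in $Q$. Put $h_i(y)=\operatorname{dist}(f(x_i,y),V\setminus Q)$. Then $\sum_i h_i(y)f(x_i,y)\in Q$ for all $y\in F$. By compactness, this remains true with $h_i+\eta$ in place of $h_i$, for a small $\eta>0$. The formula
$$p_i(y)=\frac{h_i(y)+\eta}{\sum_j(h_j(y)+\eta)}$$
defines a continuous map $p$ from $Y_0$ into the relative interior of the unit simplex $\Delta\subset\mathbb R^m$.

For $u\in\Delta$ and $0<t\le1$, let
$$x(t,u)=(1-t)x_0+t\sum_iu_ix_i,\qquad q_t(u,y)=\frac{f(x(t,u),y)-f(x_0,y)}{t}.$$
Let $q_0=\lim_{t\downarrow0}q_t$, which exists by (D). Concavity gives
$$q_1\le q_s\le q_t\le q_0,\quad\text{for }0<t\le s\le1,\tag{5}$$
$$q_1(p(y),y)\in Q,\quad\text{for every }y\in F.\tag{6}$$
For fixed $y$, the function $q_0(\cdot,y)$ is $C$-concave on $\Delta$. Since the linear functionals nonnegative on $C$ span the dual of $V$, it is continuous on the relative interior of $\Delta$. Also, by continuity and compactness, $tq_t\to0$ uniformly on $\Delta\times Y_0$ as $t\to0$.

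*Step 2: choice of the reply.* For $y,z\in Y_0$, define
$$G_t(y,z)=\sigma\big(f(x(t,p(y)),z)-t\,q_t(p(y),y)\big).$$
This function is continuous, it is convex in $z$, and $G_t(y,y)=\sigma(f(x_0,y))$. By Lemma 2.2, there exists $y_t$ which minimizes $G_t(y_t,\cdot)$ on $Y_0$. Put
$$u_t=p(y_t),\qquad \alpha_t=f(x(t,u_t),y_t).$$
By Lemma 2.1(b), $\alpha_t\in\Gamma_p$. Moreover, (4) gives
$$\varepsilon\|f(x_0,y_t)\|\le\sigma\big(f(x_0,z)+t[q_t(u_t,z)-q_t(u_t,y_t)]\big),\quad\text{for every }z\in Y_0.\tag{7}$$

*Step 3: passage to the limit.* Take a subnet along which $t\to0$ and $y_t\to\bar y$. Then $u_t\to\bar u=p(\bar y)$. Choosing any $z\in F$ in (7), we obtain $f(x_0,y_t)\to0$. Hence $\bar y\in F$.

We may now take $z=\bar y$ in (7) and divide by $t$. For fixed $s\in(0,1]$ and $t\le s$, (5) and the monotonicity of $\sigma$ yield
$$\frac{\varepsilon\|f(x_0,y_t)\|}{t}\le\sigma\big(q_0(u_t,\bar y)-q_s(u_t,y_t)\big).$$
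The right-hand side converges to $\sigma(q_0(\bar u,\bar y)-q_s(\bar u,\bar y))$, and this quantity tends to $0$ as $s\to0$. Therefore,
$$f(x_0,y_t)/t\to0 .$$
By (5),
$$\frac{\alpha_t}{t}=\frac{f(x_0,y_t)}{t}+q_t(u_t,y_t)\ \ge\ \frac{f(x_0,y_t)}{t}+q_1(u_t,y_t).$$
The last expression converges to $q_1(\bar u,\bar y)$, which lies in $Q$ by (6). Since $Q$ is open and $Q+C\subset Q$, eventually $\alpha_t\in Q$. This contradicts the hypothesis. □

*Proof of Theorem 3.1.* If $\alpha\in\operatorname{Max}_w\Gamma_p$, Lemma 3.1 with $Q=\operatorname{int}C$ shows that $\alpha\in S_w$. The inclusion $S_w\subset\operatorname{Min}\Phi_w+C$ is part of (3).

If $\alpha\in\operatorname{Max}_p\Gamma_p$, Lemma 2.1(a) gives $\delta>0$ such that $\sigma_\delta(\alpha-v)\ge0$ for all $v\in\Gamma_p$. Apply Lemma 3.1 with $Q=\{v:\sigma_\delta(-v)<0\}$. We obtain $\sigma_\delta(\alpha-v)\ge0$ for all $v\in f(X_0,y_0)$. By Lemma 2.1(b), $\alpha\in S_p$.

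The assertions under (D′) follow by considering $(y,x)\mapsto-f(x,y)$. □

The proof shows that every $x_0$ with $\alpha\in\operatorname{Min}_pf(x_0,Y_0)$ is a component of a saddle point of the asserted kind.

**Corollary 3.1.** Let $f$ be concave-convex and satisfy (D).

(a) If $\alpha\in\operatorname{Max}_p\Gamma_p$, $\beta\in\operatorname{Min}_p\Phi_p$, and $\alpha\le\beta$, then $\alpha=\beta$.

(b) We have $\Gamma_p\cap\operatorname{Max}\Gamma_w\subset S_w$. Thus (1) can fail only at points of $\Gamma_w\setminus\Gamma_p$.

(c) If $\operatorname{Max}\Gamma_w\subset\Gamma_p$, then (1) holds and $\operatorname{Max}\Gamma_w=\operatorname{Max}S_w$. If also (D′) holds and $\operatorname{Min}\Phi_w\subset\Phi_p$, then $\operatorname{Max}\Gamma_w=\operatorname{Min}\Phi_w$ if and only if no two distinct weak saddle values are comparable.

*Proof.* In (a), $\alpha\in S_p\subset\Phi_p$, and $\beta$ is minimal in $\Phi_p$. Part (b) holds because $\Gamma_p\cap\operatorname{Max}\Gamma_w\subset\operatorname{Max}\Gamma_p$.

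In (c), we have $\operatorname{Max}\Gamma_w\subset S_w\subset\operatorname{Max}\Gamma_w-C$, which gives the first assertion. Under the additional hypotheses, also $\operatorname{Min}\Phi_w=\operatorname{Min}S_w$. By (3), every point of $S_w$ then lies between a minimal and a maximal point of $S_w$, and the last assertion follows. □

We turn to Corley's question.

**Theorem 3.2.** Let $f$ be a matrix game.

(a) $\operatorname{Max}\Gamma\cup\operatorname{Min}\Phi\subset S_w$.

(b) If $n=2$, then $\operatorname{Max}\Gamma\cup\operatorname{Min}\Phi\subset S$. In this case, $\alpha\in\operatorname{Max}\Gamma$, $\beta\in\operatorname{Min}\Phi$, and $\alpha\le\beta$ imply $\alpha=\beta$.

*Proof.* Part (a) follows from Theorem 3.1 and Lemma 2.1(c).

For (b), by symmetry and translation, it suffices to show that $0\in\operatorname{Max}\Gamma$ implies $0\in S$; the last assertion then follows from $S\subset\Phi$. We may take $V=\mathbb R^2$, $C=\mathbb R^2_+$, and $e=(1,1)$, so that $\tau$ is the larger coordinate. Put
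$$X_1=\{x\in X_0:0\in\operatorname{Min}f(x,Y_0)\},\qquad F(x)=\{y\in Y_0:f(x,y)=0\}.$$

*Case 1: for some $x_0\in X_1$, the origin is not a vertex of $f(x_0,Y_0)$.* This polygon then contains two points $\pm v$ with $v_1>0>v_2$. By separation, there is a nonzero linear functional $\lambda$ which is nonnegative on $C$ and on the polygon. Since $\lambda(v)=0$, both its coefficients are positive.

Fix $x\in X_0$ and let $x_t=(1-t)x_0+tx$. Let $z_t=f(x_t,y_t)$ be a minimal point of $f(x_t,Y_0)$ which minimizes $\tau$ on that set. As $t\to0$, every cluster point of $z_t$ lies in $f(x_0,Y_0)\cap(-C)$, so $z_t\to0$.

For small $t$, the polygon $f(x_t,Y_0)$ contains points close to $v$ and to $-v$. If the coordinates of $z_t$ were different, a small move toward one of these points would decrease $\tau$. Hence $z_t$ is a multiple of $e$. Since $z_t\in\Gamma$ and $0\in\operatorname{Max}\Gamma$, we get $z_t\le0$. Consequently,
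$$(1-t)\lambda(f(x_0,y_t))+t\lambda(f(x,y_t))\le0,$$
and so $\lambda(f(x,y_t))\le0$. A cluster point $y$ of $y_t$ belongs to $F(x_0)$ and satisfies $\lambda(f(x,y))\le0$.

Since $x$ was arbitrary, the scalar minimax theorem on $X_0\times F(x_0)$ gives $y_0\in F(x_0)$ with $\lambda(f(x,y_0))\le0$ for all $x\in X_0$. Thus $0\in\operatorname{Max}f(X_0,y_0)$, and $0\in S$.

*Case 2: the origin is a vertex of $f(x,Y_0)$ for every $x\in X_1$.* Each $F(x)$, $x\in X_1$, is then a face of $Y_0$. Choose $x_0\in X_1$ such that $F=F(x_0)$ is minimal for inclusion. The polyhedral cone generated by $f(x_0,Y_0)$ and $C$ is pointed. Hence some linear functional $\lambda$ is positive at all nonzero points of both sets.

Suppose that $0\notin S$. Then $f(X_0,y)$ meets $C\setminus\{0\}$ for every $y\in F$. Let $(x_\varepsilon,y_\varepsilon)\in X_0\times F$ be a Nash equilibrium for the respective costs $\sigma_\varepsilon(-f(x,y))$ and $\lambda(f(x,y))$. We have
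$$\sigma_\varepsilon(-f(x_\varepsilon,y_\varepsilon))<0.$$
In particular, the affine map $h_\varepsilon=f(x_\varepsilon,\cdot)|_F$ is not zero.

The cone generated by the maps $f(x,\cdot)|_F$ is finitely generated, hence closed. Normalize $h_\varepsilon$, pass to a limit as $\varepsilon\to0$, and rescale. We obtain $x'\in X_0$ and $y\in F$ such that $h=f(x',\cdot)|_F$ is not zero, $h(y)\in C$, and $y$ minimizes $\lambda\circ h$ on $F$.

Let $x_t=(1-t)x_0+tx'$. The function $\lambda(f(x_0,\cdot))$ vanishes on $F$ and is positive at every vertex of $Y_0$ outside $F$. Therefore, for small $t>0$, all minimizers of $\lambda(f(x_t,\cdot))$ on $Y_0$ lie in $F$. On $F$ we have $f(x_t,\cdot)=th$, so $y$ is one of them. Hence
$$th(y)\in\Gamma\cap C=\{0\}.$$
It follows that $x_t\in X_1$ and $F(x_t)\subset F$. The inclusion is strict because $h\ne0$, contrary to the choice of $x_0$. □

## 4. Weak Efficiency and the Realization Theorem

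We now show that (3) contains everything that can be said in general about the two sets in (1) and (2). Since $\Gamma_w$ and $\Phi_w$ are compact, the following theorem describes all the pairs that occur.

**Theorem 4.1.** Let $n\ge2$, and let $A,B\subset V$ be nonempty compact sets. The following conditions are equivalent:

(i) $b\le a$ for some $a\in A$ and $b\in B$;

(ii) there is a concave-convex function with $\operatorname{Max}\Gamma_w=\operatorname{Max}A$ and $\operatorname{Min}\Phi_w=\operatorname{Min}B$;

(iii) there is a biaffine function, on a product of two compact convex subsets of $\mathbb R^{2n+6}$, such that
$$\operatorname{Max}A\subset\operatorname{cl}\Gamma_p\subset\Gamma_w\subset A-C,\qquad \operatorname{Min}B\subset\operatorname{cl}\Phi_p\subset\Phi_w\subset B+C.$$

If $A,B$ are finite and satisfy (i), the function in (ii) can be taken to be a matrix game.

We first prescribe one of the two sets. Put
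$$r_A(v)=\max\{s\in\mathbb R:v+se\in A-C\}=-\min_{a\in A}\tau(v-a).$$
This function is $1$-Lipschitz, is nonnegative on $A-C$, and vanishes on $\operatorname{Max}A$. Also, $r_A(v+se)=r_A(v)-s$.

**Lemma 4.1.** Let $A$ be a nonempty compact set with $r_A(0)=0$, and let $Z\subset A-C$ be nonempty and compact. There exist compact convex sets $P_1,P_2\subset\mathbb R^{n+3}$, which are polytopes if $Z$ is finite, and a biaffine function $g:P_1\times P_2\to V$ such that:

(a) $\Gamma_w(g)\subset A-C$ and $\Phi_w(g)\subset C$;

(b) $0\in g(P_1,y_*)\subset-C$ for some $y_*\in P_2$;

(c) for every $w\in Z$, the point $w-r_A(w)^2e$ belongs to $\Gamma_w(g)$, and it belongs to $\Gamma(g)$ if $r_A(w)>0$.

*Proof.* The hypothesis means that $0\in A-C$ and $(A-C)\cap\operatorname{int}C=\emptyset$. For $z\in Z$, put
$$r(z)=r_A(z),\qquad \theta(z)=\tau(-z),\qquad c(z)=z+\theta(z)e .$$
Then $r(z)\ge0$, $\theta(z)\ge0$, $c(z)\in C$, and $\tau(-c(z))=0$.

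Choose a Euclidean norm with $|v|\ge4\|v\|$. Choose $R$ larger than the Euclidean diameter of $Z$ and than all values of $4r$ and $4\theta$ on $Z$. Add a point $*$ to $Z$, with $r(*)=\theta(*)=0$. For $w,z\in Z$, let $d(w,z)=|w-z|$ and $d(*,z)=R$. For $w\in Z\cup\{*\}$ and $z,z'\in Z$, we have $d(w,z)\le R$ and
$$\begin{gathered}4|r(w)-r(z)|\le d(w,z),\qquad 4|\theta(w)-\theta(z)|\le d(w,z),\\ 4\|z-z'\|\le d(w,z)+d(w,z').\end{gathered}\tag{8}$$

For $w\in Z\cup\{*\}$ and $z\in Z$, define
$$g(w,z)=c(z)+[d(w,z)^2-r(w)^2-\theta(w)]e,\qquad g(w,*)=-\theta(w)e .$$
Extend $g$ biaffinely to pairs $(\mu,\nu)$ of finitely supported probability measures on $Z\cup\{*\}$. In terms of the moments
$$(m_0,m,m_1,m_2)=\sum_{w\in Z}\mu(w)\,\big(1,\,w,\,|w|^2-r(w)^2,\,\theta(w)\big),$$
$$(l_0,l,l_1,l_2)=\sum_{z\in Z}\nu(z)\,\big(1,\,z,\,|z|^2,\,\theta(z)\big),$$
we have
$$g(\mu,\nu)=l+\big[l_2+m_0l_1-2\langle m,l\rangle+l_0m_1+l_0(1-m_0)R^2-m_2\big]e .$$
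Thus $g$ is a biaffine function on the ranges $P_1,P_2$ of the two moment maps. These ranges are convex hulls of compact subsets of $\mathbb R^{n+3}$, which are finite when $Z$ is finite. We continue to work with measures.

Part (b) holds with $y_*$ corresponding to $*$. For each $\nu$, all the points $g(\mu,\nu)$ lie on the half-line $g(*,\nu)-\mathbb R_+e$. Hence the only weakly maximal one is $g(*,\nu)$, which lies in $C$. This proves $\Phi_w(g)\subset C$.

To complete (a), fix $\mu$ and put
$$\bar\theta=\int\theta\,d\mu,\qquad \rho=\|r\|_{L^2(\mu)},\qquad \delta(z)=\|d(\cdot,z)\|_{L^2(\mu)}.$$
Then
$$g(\mu,*)=-\bar\theta e,\qquad g(\mu,z)-g(\mu,*)=c(z)+[\delta(z)^2-\rho^2]e .$$
Suppose that $g(\mu,\nu)$ is weakly minimal for this $\mu$. Every $z\in Z$ charged by $\nu$ satisfies $\delta(z)\le\rho$. Otherwise, moving its mass to $*$ would decrease the value by an element of $\operatorname{int}C$.

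If $\nu$ charges only $*$, then $g(\mu,\nu)\le0$, so $g(\mu,\nu)\in A-C$. Otherwise, fix $z_0\in Z$ charged by $\nu$. For every $z\in Z$ charged by $\nu$, (8) and the Cauchy–Schwarz and triangle inequalities in $L^2(\mu)$ give
$$\|z-z_0\|\le\rho/2,\qquad |\theta(z)-\bar\theta|\le\rho/4,\qquad |r(z_0)-\rho|\le\rho/4 .$$
Both $g(\mu,z)$ and $g(\mu,*)$ are therefore bounded above by
$$c(z)-\bar\theta e=z+(\theta(z)-\bar\theta)e\le z_0+\tfrac34\rho e\le z_0+r(z_0)e .$$
The last point lies in $A-C$ and does not depend on $z$. Averaging gives $g(\mu,\nu)\in A-C$.

For (c), let $w\in Z$. We have $g(w,w)=w-r(w)^2e$ and
$$g(w,\nu)-g(w,w)=\sum_{z\in Z}\nu(z)c(z)-c(w)+se,$$
where
$$s=\sum_{z\in Z}\nu(z)|w-z|^2+\nu(*)r(w)^2 .$$
Hence $\tau(g(w,\nu)-g(w,w))\ge\tau(-c(w))+s=s\ge0$, which proves weak minimality. If $r(w)>0$, then $s>0$ unless $\nu$ is concentrated at $w$, which proves minimality. □

*Proof of Theorem 4.1.* The implication (iii)⇒(ii) follows from $A\subset\operatorname{Max}A-C$ and $B\subset\operatorname{Min}B+C$. The implication (ii)⇒(i) follows from (3).

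Assume (i), and put $h(v)=r_A(v)+r_{-B}(-v)$. We have $h(b)\ge0$ and, for some constant $M$,
$$h(v)\le M-\tau(v)-\tau(-v).$$
Since $C$ is pointed, $\tau(v)+\tau(-v)>0$ whenever $v\notin\mathbb Re$. Such vectors exist because $n\ge2$. Thus $h$ takes negative values, and so vanishes at some $v$. The point $v_0=v+r_A(v)e$ satisfies $r_A(v_0)=r_{-B}(-v_0)=0$. After a translation, we may suppose that $v_0=0$.

Apply Lemma 4.1 to $A$ with $Z=A-[0,1]e$, obtaining $g$ on $P_1\times P_2$. Apply it also to $-B$ with $Z'=-B-[0,1]e$, obtaining $g'$ on $P_1'\times P_2'$. Define
$$X_0=P_1\times P_2',\qquad Y_0=P_2\times P_1',\qquad f((x,x'),(y,y'))=g(x,y)-g'(y',x').$$
A weakly minimal point of a sum of two sets is a sum of weakly minimal points, and the same holds for weakly maximal points. Hence
$$\Gamma_w(f)\subset\Gamma_w(g)-\Phi_w(g')\subset A-C,\qquad \Phi_w(f)\subset\Phi_w(g)-\Gamma_w(g')\subset B+C .$$

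Minimal and weakly minimal points of a set remain so when we add to it a subset of $C$ containing $0$. By Lemma 4.1(b) for $g'$, we obtain
$$\Gamma(g)\subset\Gamma(f),\qquad \Gamma_w(g)\subset\Gamma_w(f).$$
Symmetrically, $-\Gamma(g')\subset\Phi(f)$ and $-\Gamma_w(g')\subset\Phi_w(f)$.

Let $a\in\operatorname{Max}A$ and $0<\varepsilon\le1$. Since $r_A(a-\varepsilon e)=\varepsilon$, Lemma 4.1(c) gives
$$a-(\varepsilon+\varepsilon^2)e\in\Gamma(f).\tag{9}$$
By Lemma 2.1(d), $a\in\operatorname{cl}\Gamma_p(f)$. The argument for $B$ is symmetric. Since $\Gamma_w$ and $\Phi_w$ are closed, (iii) follows.

If $A,B$ are finite, take instead $Z=A$ and $Z'=-B$. Then $f$ is a matrix game, and Lemma 4.1(c) gives $\operatorname{Max}A\subset\Gamma_w(f)$ and $\operatorname{Min}B\subset\Phi_w(f)$. □

Approximate realization is possible on open sets of games, so the phenomenon does not depend on exact ties in the payoffs.

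**Corollary 4.1.** Let $n\ge2$, let $A,B$ be compact sets satisfying (i), and let $\eta>0$. There is a nonempty open set of payoff matrices, of some fixed size, for which
$$A-\eta e\subset\Gamma-C\subset\Gamma_w-C\subset A+\eta e-C,$$
$$B+\eta e\subset\Phi+C\subset\Phi_w+C\subset B-\eta e+C .$$

*Proof.* Let $\varepsilon=\min\{1,\eta/4\}$, and let $A_1\subset\operatorname{Max}A$ be a finite $\varepsilon$-net of $\operatorname{Max}A$. Repeat the construction with $Z=A_1-\varepsilon e$ and the corresponding finite set $Z'$. We obtain a matrix game $f$ with $\Gamma_w(f)\subset A-C$, for which (9) holds for every $a\in A_1$. Regard $f$ as a function on the simplices of mixed strategies.

Let $f_k\to f$ be games of the same size. Passing to the limit in the inequalities $\tau(f_k(x_k,z)-f_k(x_k,y_k))\ge0$, we see that limits of points of $\Gamma_w(f_k)$ belong to $\Gamma_w(f)$. This gives the upper inclusion in a neighborhood of $f$.

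If $\alpha=f(x,y)\in\operatorname{Min}f(x,Y_0)$, choose $\alpha_k\in\operatorname{Min}f_k(x,Y_0)$ with $\alpha_k\le f_k(x,y)$. Minimality of $\alpha$ forces $\alpha_k\to\alpha$. Hence, for all games near $f$ and all $a\in A_1$, the set $\Gamma$ contains a point above $a-3\varepsilon e$. Since $A\subset A_1+\varepsilon e-C$, the lower inclusion follows. The proof for $B$ is symmetric. □

For instance, take $C=\mathbb R^2_+$, $e=(1,1)$, $\eta=1/3$, and
$$A=\{(0,0),(1,-3)\},\qquad B=\{(0,0),(3,-1)\}.$$
We obtain an open set of matrix games in which both (1) and (2) fail, and in which there exist $\alpha\in\operatorname{Max}\Gamma_w$ and $\beta\in\operatorname{Min}\Phi_w$ with
$$\alpha\le(4/3,-8/3),\qquad (8/3,-4/3)\le\beta .$$
Thus a maximin value is strictly smaller than a minimax value in both criteria. By Theorem 3.2(b), this never happens for $\operatorname{Max}\Gamma$ and $\operatorname{Min}\Phi$ in such games.

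## 5. Examples and Remarks

In the first two examples, $C=\mathbb R^2_+$. The first shows that $\Gamma_p$ cannot be replaced by $\Gamma$ in Theorem 3.1, even for strictly concave-convex quadratic functions.

**Example 5.1.** Let $X_0=Y_0=[0,1]$ and
$$f(x,y)=(2y^2-x^2,\ y^2-2xy-x^2).$$
Weakly efficient replies satisfy $y\le x$. Hence the first coordinate is at most $1$ on $\Gamma_w$, with equality only at $\alpha=f(1,1)=(1,-2)$. Since $y=1$ is the unique minimizer of the second component of $f(1,\cdot)$, we have $\alpha\in\operatorname{Max}\Gamma$. Both components decrease strictly in $x$, so $\Phi_w=f(0,Y_0)\subset C$. Thus $\alpha\notin\Phi_w+C$.

Condition (D) cannot be omitted either.

**Example 5.2.** Let $X_0=[0,1/2]$, $Y_0=[0,1]$, $f(0,0)=0$, and otherwise
$$f(x,y)=\Big(y+\frac{4x}{\sqrt x+y},\ x-y\Big).$$
This function is continuous and $C$-convex in $y$. The $x$-derivative of its first component is $(2\sqrt x+4y)/(\sqrt x+y)^2$, which is positive and decreasing in $x$. Hence $f$ is concave-convex.

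We have $f(0,y)=(y,-y)$, so $0\in\Gamma_p$. For $x>0$, both components decrease strictly in $y$ on $[0,\sqrt x]$. Every weakly efficient reply therefore gives a second coordinate at most $x-\sqrt x<0$. It follows that $0\in\operatorname{Max}\Gamma_p$. However, the first coordinate is positive on $\Phi_w=f(1/2,Y_0)$, so $0\notin\Phi_w+C$.

Next, Theorem 3.2(b) fails for three criteria.

**Example 5.3.** Let $C=\{z\in\mathbb R^3:z_1\ge|z_3|,\ z_2\ge0\}$, which is linearly equivalent to $\mathbb R^3_+$. For $x=(p,q,c)\in[0,1]^3$ and $y=(u,v,w)\in[-1,1]\times[0,1]^2$, put
$$f(x,y)=\big(pu-qv-w,\ \ p(1+v)+q+(1-c)w,\ \ u+p-cv\big).$$
Taking $x=0$, we see that $0\in\Gamma$. Suppose that $z=f(x,y)\in C\setminus\{0\}$, and note that
$$z_1=p(z_3-p)+(pc-q)v-w .$$

If $(pc-q)v>0$, then $p,v>0$, and $z_1\ge0$ gives $u\ge0$. For small $\delta>0$, replacing $(u,v)$ by $(u-c\delta,v-\delta)$ decreases $z$ by $\delta(pc-q,p,0)$.

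If $(pc-q)v\le0$, then $|z_3|\le z_1\le p|z_3|-p^2-w$, so $p=w=0$. It follows that $z=(0,q,0)$ with $q>0$ and $u=v=0$. Replacing $(u,v)$ by $(c\delta,\delta)$ decreases $z$ by $(q\delta,0,0)$.

In both cases, $z\notin\operatorname{Min}f(x,Y_0)$. Hence $0\in\operatorname{Max}\Gamma$.

Now $f(x,y)=0$ requires $p=q=w=0$ and $u=cv$. If $c=1$, the minimizer improves by increasing $w$. If $v=0$, the maximizer improves by increasing $q$. If $c<1$ and $v>0$, the maximizer can play $(\delta v,0,c+\delta)$ and obtain $\delta v(u,1+v,0)\in C\setminus\{0\}$. Thus $0\notin S$.

Concavity in Theorem 3.1 cannot be replaced by the proper quasiconcavity used in Ref. 4. In Example 4.1 of that paper, (D) holds and $\Gamma_p=\Gamma_w$, but (1) fails.

For concave-convex functions, (H) does imply (1), by a routine argument. Let $\alpha\in f(x,Y_0)+C$ for every $x$. Take a Nash equilibrium in which $x$ maximizes $\lambda_0(f(x,y))$ and $y$ minimizes $\tau(f(x,y)-\alpha)$. Then $f(x,y)\in\Phi$ and $f(x,y)\le\alpha$.

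Corollary 3.1(c) applies in cases where (H) fails. Consider a matrix game with $C=\mathbb R^2_+$ in which, for each criterion, one fixed column is the unique minimizer of that criterion in every row. A weakly efficient reply minimizes a nonzero nonnegative combination of the criteria, and the minimizer is unique when one weight vanishes. Hence $\Gamma_w=\Gamma=\Gamma_p$, and
$$\operatorname{Max}\bigcup_{x\in X_0}\operatorname{Min}_wf(x,Y_0)=\operatorname{Max}S_w .$$
In this class, (H) fails already for the single column with entries $(1,0)$ and $(0,1)$.

Finally, $\Gamma_p$ and $\Gamma$ need not be closed, and Theorems 3.1 and 3.2 do not assert that they have maximal points. Theorem 4.1(iii) shows that $\Gamma_p$ cannot be replaced by its closure in Theorem 3.1. We have not treated infinite-dimensional payoff spaces.
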